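# The Sequence Reconstruction Problem for Binary Deletion Channels: An Exact Formula for $n\ge t+24d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(n,d,t)$ be the largest intersection of two $t$-deletion balls whose centers are binary sequences of length $n$ at Levenshtein distance at least $d$. We give an exact formula for $N(n,d,t)$ whenever $t\ge d\ge1$ and $n\ge t+24d$. For $n\ge48d$ we determine $N(n,d,t)$ at every radius, and one pair of centers is extremal for all radii. The formula can fail when $n-t$ is smaller than about $2d$, so the hypothesis is optimal up to a constant factor. For $d=3$, $t\ge4$ and $n\ge t+72$, the formula replaces the lower bound of Wang, Fang, Li, and Fu by the exact value, and shows that their conjecture is false. It also gives the exponential growth rate of $N(n,d,t)$ when $d$ and $t$ are proportional to $n$ within the above range.

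## I. Introduction

In Levenshtein's sequence reconstruction problem [1], [2], a receiver sees several distinct corrupted copies of a codeword and has to identify it. The model suits storage media that return many noisy reads, such as DNA storage [3] and racetrack memory [4]. The number of copies needed is one more than the largest intersection of the error balls of two codewords. For binary codes of length $n$ and Levenshtein distance at least $d$, with $t$ deletions in each copy, the largest possible intersection is denoted by $N(n,d,t)$.

The analogous problem for insertions was solved for every distance by Sala et al. [5]. For deletions, Levenshtein [1] found $N(n,1,t)$, and Gabrys and Yaakobi [6] found $N(n,2,t)$. Pham, Goyal, and Kiah [7] obtained the leading term for fixed $d$ and $t$. They and Alon et al. [8] independently constructed extremal pairs for $t=d$. The starting point of this paper is the work of Wang, Fang, Li, and Fu [9]. They proved a lower bound $M(n,t)$ on $N(n,3,t)$, showed that it is exact for $t=4$, and conjectured that it is exact for $t\ge5$.

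Several results have appeared since then. Sun and Ge [10] gave an upper bound valid at every length. Shang and Zhang [11] classified the extremal pairs for $t=d\ge3$. They also report [11, Sec. I] that Fang derived an exact recurrence for the maximum, for fixed $d,t$ and sufficiently large $n$; we know that work only through their account. Wang, Li, and Fu [12] treated distance two over larger alphabets.

We determine $N(n,d,t)$ for all $t\ge d\ge 1$ and $n\ge t+24d$. Neither $d$ nor $t$ has to be fixed, so the result covers codes that correct a constant fraction of deletions. The proof uses no computer search. We have not found the best constant in place of $24$. In particular, for $(d,t)=(3,4)$ the range $n\ge13$ of [9] is wider than ours.

We split common subsequences by their first symbol, as in [1], [6], and use induction over sequences of unequal lengths, as in [7], [10]. The bound carried through our induction is a two-variable series that records how equal adjacent symbols are distributed between the two sequences. An induction step is available only while the subsequences being counted are long compared with the distance. We reach a linear threshold by working from the left up to a suitably chosen point, and from the right afterwards.

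Section II fixes notation and states the main theorem. Sections III and IV prove the lower and upper bounds, and Section V concludes. The appendices prove an algebraic lemma and the corollary.

## II. Definitions and Preliminaries

All sequences are binary. We write $|\mathbf x|$ for the length of $\mathbf x=x_1x_2\cdots$, and $D_t(\mathbf x)$ for the set of its subsequences of length $|\mathbf x|-t$. Let $C_m(\mathbf x,\mathbf y)$ be the number of common subsequences of length $m$. Put
$$\delta(\mathbf x,\mathbf y)=|\mathbf x|+|\mathbf y|-2\,\mathrm{LCS}(\mathbf x,\mathbf y),$$
where LCS is the length of a longest common subsequence. For equal lengths, the Levenshtein distance is $d_L=\delta/2$. Thus
$$N(n,d,t)=\max\{C_{n-t}(\mathbf x,\mathbf y):|\mathbf x|=|\mathbf y|=n,\ d_L(\mathbf x,\mathbf y)\ge d\}.$$

A *repeat* of $\mathbf x$ is a position $i$ with $x_i=x_{i+1}$, and $r(\mathbf x)$ is the number of repeats. A sequence without repeats is *alternating*. We write $a^+=\max\{a,0\}$, and $[\,\cdot\,]$ for the indicator of a statement.

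Let $S(m,j)=\sum_{i=0}^{j}\binom mi$, which is zero for $j<0$, and let $D(n,t)=S(n-t,t)$. Calabi [13] proved that
$$|D_t(\mathbf x)|\le D(|\mathbf x|,t),\quad\text{with equality for alternating }\mathbf x.\tag{1}$$

The next three theorems are recalled for comparison only.

**Theorem 1** ([1], [6]). *For $1\le t<n$, $N(n,1,t)=2D(n-2,t-1)$. For $t\ge2$ and $n\ge\max\{8,2t+1\}$,*
$$N(n,2,t)=2D(n-4,t-2)+2D(n-5,t-2)+2D(n-7,t-2)+D(n-6,t-3)+D(n-7,t-3).$$

**Theorem 2** ([7], [10]). *For $1\le d\le t\le n$, $N(n,d,t)\le\binom{2d}d\binom{n-d}{t-d}$. For fixed $d$ and $t$, the ratio of the two sides tends to $1$ as $n\to\infty$.*

**Theorem 3** (Wang, Fang, Li, and Fu [9]). *For $t\ge4$ and $n\ge\max\{13,t+8\}$, $N(n,3,t)$ is at least*
$$\begin{aligned}M(n,t)={}&6D(n-6,t-3)+4D(n-8,t-3)+6D(n-9,t-3)\\&+4D(n-11,t-3)+2D(n-13,t-5)+D(n-13,t-6).\end{aligned}$$
*For $n\ge13$, $N(n,3,4)=M(n,4)=20n-166$.*

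Our formula uses formal power series in two variables $\alpha,\beta$, which count deletions from $\mathbf x$ and from $\mathbf y$. A bar interchanges $\alpha$ and $\beta$. Put
$$u=\alpha\beta,\quad \xi=\frac1{1+u},\quad \eta=u\xi=1-\xi,\quad W=\xi(\alpha+\beta),\quad A=\xi\alpha+\xi^2\beta,$$
and define
$$P_0=1,\qquad P_1=W,\qquad P_{k+1}=AP_k+\eta^2P_{k-1}.\tag{2}$$
For a series $G$, let $G\langle m,i,j\rangle$ be the coefficient of $\alpha^i\beta^j$ in
$$\frac{(1+u)^m\,G}{(1-\alpha)(1-\beta)}.$$
We abbreviate $G\langle m,|\mathbf x|-m,|\mathbf y|-m\rangle$ to $G\langle m;\mathbf x,\mathbf y\rangle$. Note that
$$(\xi\alpha^a\beta^bG)\langle m,i,j\rangle=G\langle m-1,i-a,j-b\rangle.\tag{3}$$

Define
$$M_d(n,t)=(P_d\overline P_d)\langle n-t,t,t\rangle.$$
Explicitly, use (2) and $\eta=\xi\alpha\beta$ to expand $P_d\overline P_d=\sum c_{s,i,j}\,\xi^s\alpha^i\beta^j$. The $c_{s,i,j}$ are nonnegative integers depending only on $d$, and every term has $s\le4d-2$ and $i+j\ge2d$. For $n-t\ge4d-2$,
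$$M_d(n,t)=\sum c_{s,i,j}\,S\big(n-t-s,\ t-\max\{i,j\}\big).\tag{4}$$

Our main result follows from Theorems 7 and 8 below.

**Theorem 4.** *For all $t\ge d\ge1$ and $n\ge t+24d$,*
$$N(n,d,t)=M_d(n,t).$$
*If $n\ge48d$, then $N(n,d,t)=M_d(n,t)$ for $d\le t\le n/2$ and $N(n,d,t)=2^{n-t}$ for $n/2\le t\le n$, and a single pair attains all these values.*

**Corollary 5.**

1. *For $t>d$ and $n>t+24d$, $N(n,d,t)=N(n-1,d,t)+N(n-2,d,t-1)$.*
2. *For $n\ge25d+1$,*
$$N(n,d,d+1)=\binom{2d}d(n-4d+1)+2\binom{2d}{d+1}+(2d-2)\binom{2d-2}{d-1}.$$
3. *For $t\ge4$ and $n\ge t+72$,*
$$N(n,3,t)=M(n,t)+\binom{n-t-7}{t-5}+\binom{n-t-8}{t-5}+\binom{n-t-9}{t-7}.$$
4. *Let $0<\theta_1<\theta_2<1-24\theta_1$. Let $\lambda(s)$ be the positive root of $\lambda^2=A\lambda+\eta^2$ at $\alpha=\beta=s$. Then*
$$\lim_{n\to\infty}\frac{\log N(n,\lfloor\theta_1n\rfloor,\lfloor\theta_2n\rfloor)}n=\inf_{0<s\le1}\Big((1-\theta_2)\log(1+s^2)-2\theta_2\log s+2\theta_1\log\lambda(s)\Big).$$

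Part 1 is the recurrence conjectured in [7], with an explicit linear threshold. Part 3 disproves the conjecture of [9] for every $t\ge5$. The corollary is proved in Appendix B.

**Remark 1.** We have $M_d(n,d)=\binom{2d}d\ge4^d/(2d+1)$, whereas $N(n,d,d)\le2^{n-d}$. So the formula fails at $t=d$ when $n-t<2d-\log_2(2d+1)$. Hence $24d$ cannot be replaced by a sublinear function of $d$.

## III. The Lower Bound

Let $n\ge5d$, and define two sequences of length $n$:

- $\mathbf x_d$ starts with $0$ and has repeats exactly at $2,4,\dots,2d-2$;
- $\mathbf y_d$ starts with $1$ and has repeats exactly at $n-2,n-4,\dots,n-2d+2$.

The pattern $01\,10\,01\cdots$ comes from [7]. For $d\ge3$ the pair belongs to the family shown in [11] to be extremal at $t=d$. Its analogue for $d=3$, $n=12$ is one of the computer-found examples in [9]. We count its common subsequences with the following standard fact.

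**Proposition 6** (see [6, Lemmas 1 and 2]). *Let $m\ge1$, and let the symbol $c$ occur in both $\mathbf x$ and $\mathbf y$. Let $\mathbf x',\mathbf y'$ be the suffixes following its first occurrences. Then exactly $C_{m-1}(\mathbf x',\mathbf y')$ common subsequences of length $m$ begin with $c$.*

**Theorem 7.** *For $n\ge5d$ we have $d_L(\mathbf x_d,\mathbf y_d)\ge d$. Moreover, $C_{n-t}(\mathbf x_d,\mathbf y_d)$ equals $M_d(n,t)$ if $n-t\ge4d-2$, and equals $2^{n-t}$ if $n/2\le t\le n$.*

*Proof.* Write $\mathbf x^{(i)}$ for $\mathbf x$ without its first $i$ symbols. Let $k\ge1$. Suppose that $x_1\ne y_1$, that the first $2k+1$ symbols of $\mathbf x$ have repeats exactly at $2,4,\dots,2k-2$, and that the first $3k$ symbols of $\mathbf y$ alternate. Expand $P_k=\sum b_{s,i,j}\xi^s\alpha^i\beta^j$ by (2). We claim that for $m\ge2k-1$,
$$C_m(\mathbf x,\mathbf y)=\sum b_{s,i,j}\,C_{m-s}(\mathbf x^{(s+i)},\mathbf y^{(s+j)}),\tag{5}$$
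and that the two sequences in each term begin with the same symbol.

For $k=1$ this is Proposition 6. For $k\ge2$, take $\mathbf x=0110\cdots$ and $\mathbf y=1010\cdots$. The beginnings $1$, $01$, $00$ lead to the pairs
$$(\mathbf x^{(2)},\mathbf y^{(1)}),\qquad(\mathbf x^{(2)},\mathbf y^{(3)}),\qquad(\mathbf x^{(4)},\mathbf y^{(4)}).$$
They correspond to the terms $\xi\alpha$, $\xi^2\beta$, $\eta^2$ of (2). The first two pairs satisfy the hypothesis for $k-1$. The third satisfies it for $k-2$ if $k\ge3$, and has equal first symbols if $k=2$. This proves the claim.

In (5) we have $2k-1\le s+i\le2k$ and $s+j\le3k-1$. Apply (5) with $k=d$ to $(\mathbf x_d,\mathbf y_d)$. The last symbols of the two sequences differ, and $n\ge5d$. We may therefore apply (5) again from the right, with the roles of the sequences exchanged. Each resulting pair consists of alternating sequences with the same first symbol, so one is a prefix of the other. By (1), the total is the sum (4).

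For $t=d-1$ this sum vanishes, so $d_L\ge d$. Finally, each of $\mathbf x_d,\mathbf y_d$ contains $\lfloor n/2\rfloor$ disjoint blocks $01$ or $10$, and hence every sequence of length at most $n/2$. ∎

## IV. The Upper Bound

**Theorem 8.** *Let $|\mathbf x|=|\mathbf y|=n$, $d_L(\mathbf x,\mathbf y)\ge d\ge1$ and $n\ge t+24d$. Then $C_{n-t}(\mathbf x,\mathbf y)\le M_d(n,t)$.*

*Proof.* Combine the following two lemmas, with $m=n-t$. ∎

**Lemma 9.** *Under the hypotheses of Theorem 8, there are $k,l\ge1$ with $k+l=2d$ and $C_{n-t}(\mathbf x,\mathbf y)\le(P_k\overline P_l)\langle n-t,t,t\rangle$.*

**Lemma 10.** *If $k,l\ge1$, $k+l=2d$ and $m\ge8d$, then $(P_k\overline P_l)\langle m,t,t\rangle\le(P_d\overline P_d)\langle m,t,t\rangle$ for all $t$.*

Lemma 10 is proved in Appendix A. The rest of this section proves Lemma 9.

### A. Comparison of series

Say that $G$ has *order* $m$, written $G\in\mathcal P_m$, if $(1+u)^mG$ has nonnegative coefficients. Then $\mathcal P_m\subseteq\mathcal P_{m+1}$ and $\mathcal P_m\mathcal P_{m'}\subseteq\mathcal P_{m+m'}$. Write $G\preceq_mH$ if
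$$\frac{H-G}{(1-\alpha)(1-\beta)}\in\mathcal P_m.$$
This means that $G\langle m,i,j\rangle\le H\langle m,i,j\rangle$ for all $i,j$. It implies $KG\preceq_{m+m'}KH$ for every $K\in\mathcal P_{m'}$.

Let $F_k$ satisfy the recurrence in (2) with $F_{-1}=0$ and $F_0=1$. For $k\ge0$ put
$$\Delta_k=\xi\beta(1-\alpha^2)F_{k-1},\qquad R_k=P_k-\eta\Delta_k,\qquad E=1-W^2.$$
Then
$$1-W=\xi(1-\alpha)(1-\beta),\qquad E=\xi^2(1-\alpha^2)(1-\beta^2),\tag{6}$$
$$P_k=F_k+\xi\eta\beta F_{k-1},\qquad P_{k+1}-\alpha P_{k}=\Delta_{k+1},\tag{7}$$
$$P_{k+1}=WP_k-\xi\eta\beta\Delta_k=\xi\alpha P_k+\xi\beta R_k=WR_k+\xi\eta\alpha\Delta_k.\tag{8}$$
Here (6) is immediate. In (7), both sides satisfy (2) and agree for $k=0,1$, since $W-A=\xi\eta\beta$. Then (8) follows from (2) and (7).

The series $\xi,\eta,W$ have order $1$, and $R_0=1$. For $k\ge1$, $P_k$ has order $2k-1$, while $F_k$ and $R_k=\xi P_k+\eta\alpha P_{k-1}$ have order $2k$. The identities give
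$$\alpha\preceq_01,\quad W\preceq_11,\quad \alpha P_{k}\preceq_{2k+1}P_{k+1},\quad R_k\preceq_{2k}P_k,\quad WR_k\preceq_{2k+1}P_{k+1},\tag{9}$$
and their barred versions. In particular, $\alpha\preceq_1W$ and $\beta\preceq_1W$.

**Lemma 11.** *For all sequences $\mathbf x,\mathbf y$ and $0\le h\le\min\{m,\delta(\mathbf x,\mathbf y)\}$, we have $C_m(\mathbf x,\mathbf y)\le W^h\langle m;\mathbf x,\mathbf y\rangle$.*

*Proof.* Use induction on $m$. The case $h=0$ follows from (1), so assume $h\ge1$ and $C_m(\mathbf x,\mathbf y)>0$. In Proposition 6, let $i$ and $j$ symbols precede the first $c$ in $\mathbf x$ and $\mathbf y$. Then $\delta(\mathbf x',\mathbf y')\ge h-|i-j|$.

Suppose $x_1\ne y_1$. By (3) and induction, the symbol $y_1$ contributes at most the value of $\xi\alpha^iW^{(h-i)^+}\preceq_m\xi\alpha W^{h-1}$. The other symbol gives $\xi\beta W^{h-1}$, and the sum is $W^h$.

Suppose $x_1=y_1$, and let $k=\min\{h,m-1\}$. The two symbols give $\xi W^k$ and $\xi\alpha^i\beta^jW^{(k-|i-j|)^+}\preceq_m\eta W^k$. The sum is $W^k$, which suffices unless $h=m$. In that case (6) shows that $(W^{m-1}-W^m)\langle m;\mathbf x,\mathbf y\rangle$ is the coefficient of $\alpha^{|\mathbf x|-m}\beta^{|\mathbf y|-m}$ in $(\alpha+\beta)^{m-1}$. This is zero, because $|\mathbf x|+|\mathbf y|-2m\ge\delta(\mathbf x,\mathbf y)\ge m$. ∎

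### B. Marked pairs

For nonempty $\mathbf x,\mathbf y$, let $\mu_R$ indicate that their last symbols agree. Put
$$\mu=[x_1=y_1]+\mu_R,\qquad e=\tfrac12\big(r(\mathbf x)+r(\mathbf y)+2-\mu-\delta(\mathbf x,\mathbf y)\big).$$
We use three kinds of *removals*, always leaving both sequences nonempty:

- (I) if $x_1=y_1$, remove both first symbols;
- (II) if $x_1\ne y_1$, remove one of the two first symbols;
- (III) if one sequence begins with $01$ and the other with $10$, remove both first symbols.

A removal of kind I is *shared* if both sequences lose a repeat.

**Lemma 12.**

1. *The number $e$ is an integer, and $e\le\min\{r(\mathbf x),r(\mathbf y)\}$.*
2. *A shared removal lowers $e$ by one, other removals of kind I preserve it, and removals of kinds II and III do not increase it.*
3. *If neither sequence is a subsequence of the other, or if $\delta\le1$, then $e\ge0$.*

Part 3 is a two-ended variant of [11, Lemma 2].

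*Proof.* 1) Enclose both sequences between copies of the first and last symbols of $\mathbf x$. They then have $r(\mathbf x)+2$ and $r(\mathbf y)+\mu$ repeats. An interior insertion or deletion changes the number of repeats by exactly one. So $\delta\ge r(\mathbf x)+2-r(\mathbf y)-\mu$, and both sides have the same parity. Thus $e$ is an integer and $e\le r(\mathbf y)$. The other bound is symmetric.

2) Kind I preserves $\delta$. It lowers $\mu$ by one if exactly one repeat is lost, and otherwise preserves $\mu$. Kind II lowers $\delta$ by at most one, and it either removes a repeat or raises $\mu$ by one. Kind III preserves $\mu$ and the repeats. It does not lower $\delta$, since every common subsequence of $1\mathbf v$ and $0\mathbf w$ extends on the left to a longer one of $01\mathbf v$ and $10\mathbf w$.

3) If $\delta\le1$, then $2e\ge-1$. If the pair is $(0,1)$ or $(1,0)$, then $e=0$. Otherwise apply kind I if $x_1=y_1$, and kind II to a longest sequence if not. The hypothesis persists, so part 2 and induction finish the proof. ∎

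Consider a tuple $\sigma=(\mathbf x,\mathbf y;p,q,a,b)$ with nonempty sequences and nonnegative integers $p,q,a,b$. Informally, $a$ repeats of $\mathbf x$ are used to certify the distance. Of these, $p$ are accounted for exactly, and each of the others contributes a factor $W$. The numbers $b,q$ do the same for $\mathbf y$.

Put $\Phi_x=R_p$ if $p=0$ or $\mathbf x$ begins with a repeat, and $\Phi_x=P_{p+1}$ otherwise. Let $w_x\in\{p,p+1\}$ be the subscript of $\Phi_x$. Define $\Phi_y,w_y$ in the same way from $\mathbf y,q$. Set
$$h=a+b+2-\mu-w_x-w_y,\qquad V(\sigma)=\Phi_x\overline\Phi_yW^{h^+},\qquad|\sigma|=p+q+a+b+2,$$
$$\psi=(a-p+[p=0])+(b-q+[q=0]).$$
Then $h=\psi+n_3-\mu$, where $n_3$ counts those of $\Phi_x,\Phi_y$ that have the form $R_k$ with $k\ge1$.

**Definition 13.** The tuple $\sigma$ is a *marked pair* if

- (M1) $p\le a\le r(\mathbf x)-e$, $\ q\le b\le r(\mathbf y)-e$, $\ p\le r(\mathbf x)$ and $q\le r(\mathbf y)$;
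- (M2) $\psi\ge\mu_R$;
- (M3) $h\ge0$, or one of the sequences begins with a repeat.

It is *regular* if $h\ge0$. We write $B(\sigma,m)$ for the statement $C_m(\mathbf x,\mathbf y)\le V(\sigma)\langle m;\mathbf x,\mathbf y\rangle$.

We record four consequences of the definition.

*Irregular pairs.* If $h<0$, then (M2) gives $n_3=0$ and $\psi=\mu-1$. By (M3), up to exchanging the sequences, $\mathbf x$ begins with a repeat, $\mathbf y$ does not, and
$$p=a=0,\qquad q=b\ge1,\qquad\mu=2,\qquad h=-1.\tag{10}$$
Applying Lemma 12 after one removal of kind I shows that $r(\mathbf x)-e\ge1$.

*Order.* By (M1) and the last observation, every marked pair satisfies
$$w_x+w_y+h^+\le\min\{\delta(\mathbf x,\mathbf y),\ a+b+2\}.\tag{11}$$
Since $\Phi_x$ has order $w_x+p$, the series $V(\sigma)$ has order $|\sigma|$. By Lemma 11, $B(\sigma,m)$ holds whenever $p=q=0$ and $m\ge|\sigma|$.

*A symmetric bound.* If $\psi\ge\mu$, then (9) gives
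$$V(\sigma)\preceq_{|\sigma|}P_{p+1}\overline P_{q+1}W^{a-p+b-q-\mu},\tag{12}$$
with equality if $n_3=0$. A negative power of $W$ here is cancelled by factors $P_1=W$.

*Removals.* When $\mathbf x$ loses a repeat, replace $p$ by $(p-1)^+$. Also replace $a$ by $(a-1)^+$, unless the removal is shared. Treat $\mathbf y,q,b$ in the same way. This preserves (M1), by Lemma 12. It preserves (M2), because a positive summand of $\psi$ stays positive. Lowering $p$ or $q$ further also preserves both conditions. The quantity $w_x+w_y+h=a+b+2-\mu$ does not decrease under kinds I and III, and decreases by at most one under kind II.

### C. The reduction step

**Lemma 14.** *Let $\sigma$ be a marked pair with $p+q\ge1$, and let $m>|\sigma|$. There are at most two marked pairs, called its successors, with the following properties.*

1. *Each arises from $\sigma$ by removals that together shorten both sequences, possibly followed by lowering $p$ or $q$.*
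2. *If $\sigma$ is irregular, its successors are regular.*
3. *If $B(\sigma',m-1)$ holds for every successor $\sigma'$, then $B(\sigma,m)$ holds.*

*Proof.* We may assume $|\mathbf x|,|\mathbf y|\ge m\ge5$, since otherwise $C_m=0$. Assign to $\mathbf x$ a type and two series as follows, and do the same for $\mathbf y$ with $q$.

| Type | Condition | $U_x$ | $U_x'$ |
|---|---|---|---|
| 0 | $p=0$ | $P_0$ | $P_0$ |
| 1 | $p\ge1$, begins with $010$ or $101$ | $P_{p+1}$ | $P_{p+1}$ |
| 2 | $p\ge1$, begins with $011$ or $100$ | $R_p$ | $P_p$ |
| 3 | $p\ge1$, begins with $00$ or $11$ | $P_p$ | $\alpha P_{p-1}$ |

Let $n_2$ be the number of sequences of type 2, and put $g=h^++n_2-[x_1\ne y_1]$.

**Case 1: $g\ge0$.** Define
$$T=\begin{cases}W^g\big(\xi U_x\overline U_y+\eta W^{\kappa}U_x'\overline{U_y'}\big),&x_1=y_1,\\[2pt] W^g\big(\xi\beta U_x\overline{U_y'}+\xi\alpha U_x'\overline U_y\big),&x_1\ne y_1,\end{cases}$$
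where $\kappa=2$ if both types are 3, and $\kappa=0$ otherwise. We show that the two terms bound the contributions of the two possible first symbols, and then that $T\preceq_mV(\sigma)$.

*Step 1: the successors.* Fix a first symbol; by symmetry call it $1$. Write $\mathbf x=0^i1\mathbf x'$ and $\mathbf y=0^j1\mathbf y'$. If this is impossible, or if $\mathbf x'$ or $\mathbf y'$ is empty, the contribution is zero and no successor is needed. Otherwise $(\mathbf x',\mathbf y')$ is reached by removals of kind I and $|i-j|$ removals of kind II. If $\mathbf x$ has type 3 and $i>0$, lower its mark to $p'=(p-i)^+$, and do likewise for $\mathbf y$. Call the result $\sigma'$, and use primes for its parameters.

The corresponding term of $T$ contains $U_x$ if $i=0$, and $\alpha U_x'$ if $i>0$. Write this factor as $\alpha^{i-s_x}T_x$, where $T_x$ is the series $P_k$ or $R_k$ in the table. Let $k_x$ be the subscript of $T_x$. Thus $s_x=(i-2)^+$ for type 3, and $s_x=(i-1)^+$ otherwise. Inspection of the four types gives
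$$0\le k_x-w_x'\le s_x+[\Phi_x'\text{ has the form }R_k]\tag{13}$$
and $s_x-k_x=(i-1)^+-w_x+[\mathbf x\text{ has type 2}]$. The same holds for $\mathbf y$.

We also have $w_x'+w_y'+h'\ge w_x+w_y+h^+-|i-j|$. For irregular $\sigma$ this uses (10): the first removal lowers $\mu$ and leaves $a,b$ unchanged. Let $g'\in\{g,g+\kappa\}$ be the exponent of $W$ displayed in our term of $T$. Then
$$h'+s_x+s_y\ge(k_x-w_x')+(k_y-w_y')+g'.\tag{14}$$

*Step 2: making $\sigma'$ regular.* Suppose $h'<0$. By (14) we may assume $s_x>k_x-w_x'$, which forces $i\ge2$ and $p'=0$. Now
$$h'=(a'+1)+(b'+1-w_y')-\mu',$$
so $a'=0$, $\mu'=2$ and $q'=b'\ge1$. No removal was shared, since otherwise $q'<b'$. Hence $j\le1$, and both $\mathbf x'$ and $\mathbf y'$ begin with $0$.

Replace $\mathbf x'$ by $1\mathbf x'$, which cannot decrease $C_{m-1}$. The new pair is reached by $j$ removals of kind I, then $i-j-1$ of kind II, then one of kind III. These remove the same repeats as before. Now $h'=0$, and one symbol fewer is skipped in $\mathbf x$, so $s_x$ drops by one. Both (13) and (14) remain true. In all cases we obtain a regular marked pair.

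*Step 3: its contribution.* By Proposition 6 and (3), it suffices to prove
$$\alpha^{s_x}\beta^{s_y}\Phi_x'\overline{\Phi_y'}W^{h'}\preceq_{m-1}T_x\overline T_yW^{g'}.$$
We use only (9). Among the factors $\alpha,\beta,W$ on the left, reserve $\min\{s_x,k_x-w_x'\}$ copies of $\alpha$ and $\min\{s_y,k_y-w_y'\}$ copies of $\beta$. Discard unreserved factors until the total number left equals the right side of (14). Replace the remaining unreserved factors by $W$.

If $T_x=R_p$, then $\Phi_x'=T_x$ already. Otherwise, if $\Phi_x'$ has the form $R_k$, apply $WR_k\preceq P_{k+1}$ when $k_x-w_x'=s_x+1$, and $R_k\preceq P_k$ when not. Then absorb the reserved copies of $\alpha$ by $\alpha P_k\preceq P_{k+1}$. By (13) this produces $T_x$. Do the same for $\mathbf y$. Exactly $g'$ factors $W$ remain.

The initial product has order $|\sigma'|\le|\sigma|$. After discarding, every product has order $p+q+k_x+k_y+g'$, which is at most $|\sigma|$ by (11). So all these comparisons are valid at level $m-1$.

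*Step 4: $T\preceq_mV(\sigma)$.* Write $F=F_{p-1}$, $\overline F=\overline F_{q-1}$, and $h$ for $h^+$. From (6)–(8),
$$\xi\Delta_p\overline\Delta_q=\eta EF\overline F,\qquad W(\xi R_p+\eta P_p)=P_{p+1}-\eta^2EF,$$
$$(\xi\alpha-\eta W)\Delta_p=\eta EF,\qquad R_p-\alpha P_{p+1}=\xi(1-\alpha^2)F_p.$$
When $x_1=y_1$, we also use
$$\xi XY+\eta X'Y'=(\xi X+\eta X')(\xi Y+\eta Y')+\xi\eta(X-X')(Y-Y').$$
Here $U_x-U_x'$ equals $0,\ 0,\ -\eta\Delta_p,\ \Delta_p$ for the four types, and $\xi U_x+\eta U_x'=R_p$ for type 3. Substitution gives the following values of $(V(\sigma)-T)/E$, up to exchanging the sequences. A star stands for type 0 or 1.

| Types | $x_1=y_1$ | $x_1\ne y_1$ |
|---|---|---|
| $*,*$ | $0$ | $0$ |
| $2,*$ | $\eta^2F\,\overline\Phi_yW^h$ | $0$ |
| $3,*$ | $0$ | $\eta F\,\overline\Phi_yW^{h-1}$ |
| $2,2$ | $\eta^2\big(F\overline P_{q+1}+(P_{p+1}-\eta^2F)\overline F\big)W^h$ | $\eta^4F\overline FW^h$ |
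| $2,3$ | $\eta^2F(\overline R_q+\eta W\overline F)W^h$ | $\eta F_p\overline FW^h$ |
| $3,3$ | $u\eta(P_{p-1}\overline P_{q-1}-\xi F\overline F)W^h$ | $\eta(F\overline P_q+P_p\overline F+u\eta WF\overline F)W^{h-1}$ |

Where $W^{h-1}$ occurs, $h-1=g\ge0$. By (7), $P_k-F_k\in\mathcal P_{2k}$. Hence
$$P_{p+1}-\eta^2F=AP_p+\eta^2(P_{p-1}-F)\in\mathcal P_{2p+1},\qquad P_{p-1}\overline P_{q-1}-\xi F\overline F\in\mathcal P_{2p+2q-3}.$$
Every entry therefore has order $|\sigma|-1$. Since $0\preceq_2E$ and $m\ge|\sigma|+1$, we get $T\preceq_mV(\sigma)$.

**Case 2: $g=-1$.** Here $x_1\ne y_1$, $h=0$ and $n_2=0$. By (M2), $n_3=0$ and $\psi=\mu\le1$.

Suppose first that both sequences begin with three alternating symbols, say $\mathbf x=01\mathbf v$ and $\mathbf y=10\mathbf w$. Splitting by first symbols gives
$$C_m(\mathbf x,\mathbf y)=C_{m-1}(1\mathbf v,\mathbf w)+C_{m-1}(\mathbf v,0\mathbf w)=C_{m-1}(1\mathbf v,0\mathbf w)+C_{m-1}(\mathbf v,\mathbf w).$$
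The last two pairs arise by one and two removals of kind III, and we take them as successors. By (12), their total is bounded by $(\xi+\eta)V(\sigma)=V(\sigma)$.

Otherwise one sequence, say $\mathbf x$, has type 0 and does not begin with three alternating symbols. Then $p=a=0$, $q=b\ge1$, $\mu=1$, and $V(\sigma)=Q:=\overline P_{q+1}$. We may write $\mathbf y=101\mathbf w$. All successors below keep the numbers $(0,q,0,q)$.

- Let $\mathbf x=0^i1\mathbf v$ with $i\ge2$. Take $(0^{i-1}1\mathbf v,1\mathbf w)$ and $(1\mathbf v,01\mathbf w)$. The second pair is reached by removals of kinds II and III, and it bounds the contribution $C_{m-1}(\mathbf v,01\mathbf w)$ of the symbol $1$. Both pairs have different first symbols. By (12), the total is bounded by $\xi\beta Q+\xi\alpha^{i-1}Q\preceq_mWQ\preceq_mQ$. If $\mathbf x$ is constant, only the successor for the symbol $0$ is needed.
- Let $\mathbf x=011\mathbf v$. Take $(1\mathbf v,01\mathbf w)$, whose series is $Q$, and $(11\mathbf v,1\mathbf w)$. The second pair satisfies (M3), and its series is $Q$ or $\overline R_q$. The total is $WQ\preceq_mQ$ or $\xi\alpha Q+\xi\beta\overline R_q$. In the latter case, (8) gives
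$$Q-\xi\alpha Q-\xi\beta\overline R_q=\xi\alpha(1-W)\overline R_q+\big(\xi(1-\alpha)+\eta\big)\xi\eta\beta\overline\Delta_q\succeq_{2q+2}0.$$

This completes the proof. ∎

### D. Choosing the direction of reduction

Lemma 14 lowers $m$ but need not lower $|\sigma|$, so it cannot simply be iterated. We first treat pairs for which the boundary case $m=|\sigma|$ is harmless, and then reduce to them.

Let $r_\ell(\mathbf x)$ be the number of repeats in the prefix of length $\ell$, or in all of $\mathbf x$ if it is shorter. Put
$$\nu(\ell)=\min\{p,r_\ell(\mathbf x)\}+\min\{a,r_\ell(\mathbf x)\}+\min\{q,r_\ell(\mathbf y)\}+\min\{b,r_\ell(\mathbf y)\}.$$
Call $\sigma$ *left-sparse* if $\ell\ge2\nu(\ell)+5$ whenever $\nu(\ell)>0$. Define *right-sparse* in the same way with suffixes.

**Lemma 15.** *If $\sigma$ is a right-sparse marked pair and $m\ge|\sigma|$, then $B(\sigma,m)$ holds.*

*Proof.* Use induction on $m$, assuming $p+q\ge1$. Successors are again right-sparse and have no larger size. So Lemma 14 settles the case $m>|\sigma|$.

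Let $m=|\sigma|$. The polynomial $(1+u)^mV(\sigma)$ has nonnegative coefficients with sum $2^m$. By (2) and (11), its monomials $\alpha^i\beta^j$ satisfy $i,j\le m+1$ and $|i-j|\le\delta(\mathbf x,\mathbf y)$. Let $L$ be the sum of the coefficients with $j\le|\mathbf y|-m$. Then
$$V(\sigma)\langle m;\mathbf x,\mathbf y\rangle\le L.\tag{15}$$
Equality holds if $|\mathbf x|\ge2m+1$. It also holds if $\mathbf y$ is a subsequence of $\mathbf x$, since then $\delta=|\mathbf x|-|\mathbf y|$. At $\alpha=1$ we have $W=P_k=R_k=1$, so $L$ depends only on $m$, $\mathbf y$ and $q$.

If neither sequence contains the other, then $e\ge0$, so $a\le r(\mathbf x)$ and $b\le r(\mathbf y)$. For $\ell=\max\{|\mathbf x|,|\mathbf y|\}$ we then have $\nu(\ell)=m-2$, and sparseness gives $\ell\ge2m+1$. Thus, after exchanging the sequences if necessary, equality holds in (15). It remains to show $C_m(\mathbf x,\mathbf y)\le L$.

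- If $q=0$, this is (1).
- If $q\ge1$ and $m=2q+2$, sparseness gives $|\mathbf y|\ge4q+5=2m+1$. Hence $L=2^m$.
- If $q\ge1$ and $m>2q+2$, take an alternating supersequence $\mathbf x^*$ of $\mathbf y$ whose first and last symbols differ from those of $\mathbf y$. Then $(\mathbf x^*,\mathbf y;0,q,0,q)$ is a right-sparse marked pair of size less than $m$. The case already settled, with (15) for this pair, gives $C_m(\mathbf x,\mathbf y)\le C_m(\mathbf x^*,\mathbf y)\le L$. ∎

Define $\Psi(\sigma)=\max\big\{[q\ge1](3a+6q),\ [p\ge1](3b+6p)\big\}$.

**Lemma 16.** *If $\sigma$ is a regular marked pair and $m\ge3|\sigma|+\Psi(\sigma)$, then $B(\sigma,m)$ holds.*

*Proof.* Use induction on $m$, assuming $p+q\ge1$.

Suppose $\sigma$ is left-sparse. Then $\nu(2)=0$, so $n_3=0$, $\psi\ge\mu$, and equality holds in (12). Reversing both sequences gives a right-sparse marked pair. By (12), its series is $\preceq_mV(\sigma)$. Lemma 15 gives the result.

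Otherwise choose $\ell$ with $\nu=\nu(\ell)\ge1$ and $2\le\ell\le2\nu+4$. Apply Lemma 14 along every branch $\ell-1$ times, and once more if the pair reached is irregular. Stop a branch early if $p=q=0$. A branch has $J\le2\nu+4\le2|\sigma|$ steps, so every application is legitimate and $m-J\ge|\sigma|$. Branches ending with $p=q=0$ are settled by Lemma 11.

Consider any other endpoint $\sigma'$. It is regular, and by symmetry we may assume $q'\ge1$ and $\Psi(\sigma')=3a'+6q'$. Let $c$ be the number of shared removals in the first $\ell-1$ steps. These steps remove all repeats in both prefixes of length $\ell$. Since $q'\ge1$, each repeat removed from $\mathbf y$ lowered $q$. Therefore
$$c\le q-q',\qquad\nu\le(p-p')+(a-a'+c)+2(q-q').$$
A shared removal makes $q<b$ for the rest of the branch. By (10), the extra step thus occurs only if $c=0$, and so $J\le2\nu+3+[c=0]$.

If $q>q'$, then $2c+3+[c=0]\le5(q-q')$. If $q=q'$, then $c=r_\ell(\mathbf y)=0$, and $\nu\ge1$ forces $a>a'$. In both cases,
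$$J\le2(p-p')+6(a-a')+9(q-q')\le3(|\sigma|-|\sigma'|)+\Psi(\sigma)-\Psi(\sigma').$$
Hence $m-J\ge3|\sigma'|+\Psi(\sigma')$, and induction gives $B(\sigma',m-J)$. Lemma 14 now yields $B(\sigma,m)$. ∎

### E. The proof of Lemma 9

The sequences are distinct and have equal length, so $e\ge0$. The nonnegative integers $r(\mathbf x)-e$ and $r(\mathbf y)-e$ have sum $\delta-2+\mu\ge2d-2+\mu$. We can therefore choose $0\le p\le a\le r(\mathbf x)-e$ and $0\le q\le b\le r(\mathbf y)-e$ with
$$a+b=2d-2+\mu,\qquad p+q=2d-2.$$
Then $\psi\ge\mu$, so $\sigma$ is a regular marked pair. Moreover, $|\sigma|\le4d$ and $\Psi(\sigma)\le3(a+b)+3(p+q)\le12d$. Since $n-t\ge24d$, Lemma 16 and (12) give the assertion with $k=p+1$ and $l=q+1$. ∎

## V. Conclusion

We have shown that $N(n,d,t)=M_d(n,t)$ for $t\ge d$ and $n\ge t+24d$, and have determined $N(n,d,t)$ at every radius for $n\ge48d$. The exact threshold remains open. The value $N(12,3,4)=75$ reported in [9] exceeds $M_3(12,4)=74$, so the range in the following conjecture could not be enlarged for $d=3$.

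**Conjecture 1.** $N(n,d,t)=M_d(n,t)$ whenever $t\ge d\ge1$ and $n\ge t+4d-3$.

## Appendix A. Proof of Lemma 10

Define $\Lambda(\alpha^i\beta^j)=u^{\max\{i,j\}}/(1-u)$ and $\tau(G)=\Lambda((\beta-\alpha)G)$. Both maps are linear over series in $u$, and
$$G\langle m,t,t\rangle=[u^t]\,(1+u)^m\Lambda(G),\qquad\tau(\alpha^i\beta^j)=\operatorname{sgn}(i-j)\,u^{\max\{i,j\}}.$$
Put $H_{k,l}=P_k\overline P_l-P_{k+1}\overline P_{l-1}$. Since $\Lambda(\overline G)=\Lambda(G)$, the lemma follows by telescoping from
$$\Lambda(H_{k,l})\in\mathcal P_{4(k+l)}\qquad(k\ge l\ge1,\ k-l\text{ even}).\tag{16}$$

*Step 1: a cone of polynomials.* Let $z=W^2$. Then
$$A+\overline A=(1+\xi)W,\qquad\pi:=A\overline A=\xi z+\xi\eta^3,\qquad\rho:=A^2+\overline A^2=(1+\xi^2)z-2\xi\eta^3.$$
For $f\in\mathbb Z[\xi,z]$ and $n\ge0$, put $v_n(f)=\tau(\alpha^{2n+1}f)/u^{2n+1}$. Then $v_n(1)=1$. Writing $v_n$ for $v_n(f)$, we have
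$$v_0(zf)=\xi\eta v_0+\eta^2v_1,\qquad v_n(zf)=\xi^2v_{n-1}+2\xi\eta v_n+\eta^2v_{n+1}\quad(n\ge1).$$
Let $\epsilon_0=v_0$ and $\epsilon_n=v_n-\xi v_{n-1}$. Let $\mathcal K_s$ be the set of $f$ with $\epsilon_n(f)\in\mathcal P_s$ for all $n$. The formulas above become
$$\epsilon_0(zf)=\xi\eta(1+\eta)\epsilon_0+\eta^2\epsilon_1,\qquad\epsilon_n(zf)=\xi^2(1+[n=1]\eta)\epsilon_{n-1}+2\xi\eta\epsilon_n+\eta^2\epsilon_{n+1}.$$
The two diagonal coefficients exceed $2\xi\eta^3$ by $\xi^2\eta(1+2\eta)$ and $2\xi^2\eta(1+\eta)$. Hence
$$\pi\mathcal K_s\subseteq\mathcal K_{s+4},\qquad\rho\mathcal K_s\subseteq\mathcal K_{s+5}.\tag{17}$$
Since $v(z)=(\eta,1,1,\dots)$, the polynomials $1$, $z$ and $z-\eta$ lie in $\mathcal K_2$.

Let $G=\sum g_{ij}\alpha^i\beta^j$ be homogeneous of odd degree, with $g_{ij}\in\mathbb Z[\xi]$. Then
$$\tau(Gf)=\sum_{i>j}(g_{ij}-g_{ji})\,u^i\,v_{(i-j-1)/2}(f).\tag{18}$$
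The coefficients of any power of $A$ satisfy $g_{ji}=\xi^{i-j}g_{ij}$. Suppose $G=A^s$ with $s$ odd, or $G=WA^s$ with $s$ even. Then the differences in (18) lie in $\mathcal P_{2s+1}$, and so
$$f\in\mathcal K_{s'}\ \Longrightarrow\ \tau(Gf)\in\mathcal P_{s'+3s+1}.\tag{19}$$

*Step 2: a sequence in the cone.* Define $c_l$ and $Y_l$ by
$$P_l\overline P_{l-1}-P_{l-1}\overline P_l=(A-\overline A)c_l,\qquad Y_l=c_l-\eta^2c_{l-1}.$$
Then $c_1=0$ and $c_{l+1}=P_l\overline P_l-\eta^2c_l$. Extend (2) backwards as rational functions, so that $P_{-1}=1/\alpha$. We find
$$Y_0=2\eta^{-2}-u^{-1},\qquad Y_1=-1,\qquad Y_2=z,\qquad Y_3=\xi z^2+\eta^4(1-z).$$
Every product of a solution of (2) with a solution of its barred version satisfies the same recurrence of order four. By linearity $Y_l$ satisfies it too:
$$Y_{l+2}-\eta^4Y_l=\eta^4(Y_l-\eta^4Y_{l-2})+\pi(Y_{l+1}+\eta^4Y_{l-1})+\eta^2\rho Y_l.\tag{20}$$

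We have $v(Y_3)=\xi\cdot\big(\eta^2(1+\xi+\eta^2),\,1-\xi^3,\,1,1,\dots\big)$. In particular $\epsilon_1(Y_3)=\xi\eta(1-\xi\eta^3+\xi^2+\xi^3)$. Thus $Y_3$ and $Y_3-\eta^4Y_1$ lie in $\mathcal K_6$. Next, (20) gives
$$Y_4-\eta^4Y_2=\pi Y_3+\eta^2\Big((\rho+\eta^3+\eta+\xi^2\eta)(z-\eta)+2\xi^2\eta^2(1+\eta)\Big)\in\mathcal K_{10}.$$
By (17), (20) and induction, $Y_l-\eta^4Y_{l-2}\in\mathcal K_{4l}$ for $l\ge3$, and $Y_l\in\mathcal K_{4l}$ for $l\ge2$.

*Step 3: reduction to $l\le2$.* Put $Z_{k,l}=P_k\overline P_l-\eta^2P_{k-1}\overline P_{l-1}$. For $k>l\ge2$,
$$Z_{l,l}=Y_{l+1}+\eta^2Y_l,\qquad Z_{l+1,l}=AY_{l+1}+\eta^2(1+\xi)W\sum_{j=2}^l\eta^{2(l-j)}Y_j,$$
$$Z_{k,l}=F_{k-l-1}Z_{l+1,l}+\eta^2F_{k-l-2}Z_{l,l}.$$
Since $F_s=\sum_j\binom{s-j}j\eta^{2j}A^{s-2j}$, (19) shows that $\tau(Z_{k,l})\in\mathcal P_{4(k+l)}$ when $k-l$ is odd.

By (2) and $\overline A-A=\xi\eta(\beta-\alpha)$, for $l\ge2$ we have
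$$\Lambda(H_{k,l})=\xi\eta\,\tau(P_k\overline P_{l-1})-\eta^2\Lambda(H_{k-1,l-1}).\tag{21}$$
For $l\ge3$, applying this twice gives
$$\Lambda(H_{k,l})=\xi\eta\,\tau(Z_{k,l-1})+\eta^4\Lambda(H_{k-2,l-2}).$$
So it suffices to prove (16) for $l=1,2$.

*Step 4: the base cases.* For $G=\sum g_{ij}\alpha^i\beta^j$ with only even total degrees, write $G^{>}=\sum_{i>j}g_{ij}u^i$. By (8), $H_{k,1}=\xi^2\eta\beta^2(1-\alpha^2)F_{k-1}$. For odd $k$ this gives $\Lambda(H_{k,1})=\xi\eta F_{k-1}^{>}\in\mathcal P_{2k}$.

For even $k$, (21) gives $\Lambda(H_{k,2})=\xi\eta\big(\tau(WP_k)-\eta^2F_{k-2}^{>}\big)$, where
$$WP_k=zAF_{k-2}+\eta^2zF_{k-3}+\eta^2WF_{k-2}.$$
The last two terms are covered by (19). For the first, let $s$ be even and apply (18) with $G=A^{s+1}$ and $f=z$. When $i-j\ge3$, the factor $v_{(i-j-1)/2}(z)$ is $1$, and $1-\xi^{i-j}=\eta(1+\xi+\dots+\xi^{i-j-1})$. Keeping only the summand $\eta$ here, and only the part $\xi\alpha A^s$ of $A^{s+1}$, gives exactly $\eta^2(A^s)^{>}$. All omitted terms have order $2s+3$. Hence
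$$\tau(zA^{s+1})-\eta^2(A^s)^{>}\in\mathcal P_{2s+3}.$$
Summing over the terms of $F_{k-2}$ proves (16) for $l=2$. ∎

## Appendix B. Proof of Corollary 5

1\) This follows from (3) and $\xi+\eta=1$.

2\) Up to terms of total degree greater than $2d+2$,
$$(1+u)^mP_d\overline P_d=\big(1+(m-3d+1)u\big)(\alpha+\beta)^{2d}+(2d-2)u^2(\alpha+\beta)^{2d-2}.$$
Put $m=n-d-1$ and sum the coefficients with $i,j\le d+1$.

3\) From (2),
$$P_3=\xi^3\big(\alpha^3+(1+2u+2\xi)\alpha^2\beta+(1+u+\xi+\xi^2)\alpha\beta^2+\xi^2\beta^3\big),$$
and therefore
$$(1-u)\Lambda(P_3\overline P_3)=u^3(6\xi^3-\xi^4+10\xi^5-4\xi^6+8\xi^7-\xi^8+2\xi^9).$$
A term $u^j\xi^s$ contributes $D(n-s-j,t-j)$. In the same notation, $M(n,t)$ corresponds to $u^3(6\xi^3+4\xi^5+6\xi^6+4\xi^8+2u^2\xi^8+u^3\xi^7)$. The difference is $(1-u)(u^5\xi^7+u^5\xi^8+u^7\xi^9)$, which gives the three binomial coefficients.

4\) Let $d=\lfloor\theta_1n\rfloor$ and $t=\lfloor\theta_2n\rfloor$. The polynomial $K_n=(1+u)^{n-t}P_d\overline P_d$ has nonnegative coefficients. By Theorem 4, $N(n,d,t)$ is the sum of those with $i/n,j/n\le\theta_2$. By (2), $n^{-1}\log K_n(\exp a,\exp b)$ converges on $\mathbb R^2$ to a finite, smooth, convex and symmetric function $\varphi(a,b)$.

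The Gärtner–Ellis theorem [14, Thm. 2.3.6] now bounds the exponential rate of this sum. It lies between the suprema of $-\varphi^*$ over the open and the closed quadrant below $(\theta_2,\theta_2)$, where $\varphi^*$ is the convex conjugate. Since $K_n\ge(\alpha\beta)^d$, the function $\varphi^*$ is finite at the interior point $(\theta_1,\theta_1)$. By convexity the two suprema agree. By convex duality, their common value is
$$\inf_{a,b\le0}\big(\varphi(a,b)-\theta_2(a+b)\big).$$
Symmetry and convexity allow us to take $a=b=\log s$, which gives the stated expression. ∎
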